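# Optimal entanglement-free learning of a bosonic random displacement channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constant factors, how many uses of an $n$-mode random displacement channel are needed to learn its characteristic function on the ball $|\beta|^2\le\kappa n$ without an ancillary quantum memory. For fixed $\kappa$, error $\epsilon$ and failure probability $\delta$, the answer is $\Theta(B^n\epsilon^{-2}\log\delta^{-1})$, where $B=e^{2\kappa}$ for $\kappa\le1/2$ and $B=2e\kappa$ for $\kappa\ge1/2$. The base was previously known to lie between $1+1.98\kappa$ and $e^{2\kappa}$. Our lower bound also covers concatenated channel uses and mid-circuit measurements, which the earlier one excluded. Vacuum probes with heterodyne detection are optimal up to $\kappa=1/2$. Beyond that point, randomly oriented squeezed probes are exponentially better, and non-Gaussian probes save a further factor of order exactly $\min\{\kappa,\sqrt n\}$. We also characterize the sample complexity of an arbitrary compact query set.

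---

A quantum memory can reduce exponentially the number of experiments needed to learn about a physical system [1,2]. Oh et al. [3] established such an advantage for continuous-variable (CV) systems. Their task is to estimate the characteristic function $\lambda(\beta)$ of an $n$-mode random displacement channel at a point with $|\beta|^2\le\kappa n$, announced after the data are taken. Two-mode squeezed vacuum with Bell measurement (TMSV+BM) does this with $O(\epsilon^{-2})$ channel uses if the squeezing is strong enough. Their main theorem states that, for $n\ge8$, $\epsilon\le0.24$ and success probability $2/3$, an entanglement-free scheme needs

$$N\ge0.01\,\epsilon^{-2}(1+1.98\kappa)^n \tag{1}$$

uses. The advantage has since been demonstrated in a photonic experiment [4].

The size of this advantage depends on what the best entanglement-free scheme can do, and Eq. (1) leaves two questions open. First, the entanglement-free scheme of Ref. [3], Vacuum+Heterodyne, takes $O(e^{2\kappa n}\epsilon^{-2})$ uses, so the two bounds are exponentially far apart for every $\kappa>0$. Second, Eq. (1) assumes that each output is measured destructively. Oh et al. left concatenation of channel uses for future work.

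For qubits, tight results are available. Chen et al. [5] treated Pauli channel learning with concatenation and mid-circuit measurements, and Chen, Gong and Ye [6] gave a minimax formula for learning any set of Pauli observables of a state. On the CV side, Kannan et al. [7] rederived the lower bound of Ref. [3] within a general framework for signal learning. Exponential lower bounds are also known for learning states [8] and general channels [9]. Refs. [10,11] study single-mode displacements, and Ref. [11] obtains sharp results under an energy budget when the query is known in advance. To our knowledge, neither of the two questions has been answered.

In this work we answer both. Define

$$B=\begin{cases}e^{2\kappa},&\kappa\le1/2,\\ 2e\kappa,&\kappa\ge1/2,\end{cases}\qquad\quad G=\min\bigl\{\max\{1,2\kappa\},\sqrt n\bigr\}. \tag{2}$$

We prove that the optimal number of channel uses is

$$N_{EF}=\Theta\!\left(\frac{B^n}{G}\,\frac{\log\delta^{-1}}{\epsilon^2}\right), \tag{3}$$

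with or without concatenation. The implied constants are independent of $n\ge1$, $\kappa>0$, $\epsilon\le1/4$ and $\delta\le1/3$. At $\kappa=1$, for example, the base was known to lie between $2.98$ and $7.39$. It equals $2e\approx5.44$.

***Problem Setup.—*** Let $D(\alpha)$, $\alpha\in\mathbb C^n$, be the displacement operators, and write $\chi_X(\beta)=\mathrm{Tr}[XD(\beta)]$. A random displacement channel and its characteristic function are

$$\Lambda(\rho)=\int d^{2n}\alpha\,p(\alpha)D(\alpha)\rho D^\dagger(\alpha),\qquad \lambda(\beta)=\int d^{2n}\alpha\,p(\alpha)e^{\alpha^\dagger\beta-\beta^\dagger\alpha},$$

where $p$ is a probability distribution. Thus $\chi_{\Lambda(\rho)}=\lambda\chi_\rho$.

An *entanglement-free scheme* has one $n$-mode register and unlimited classical memory, as in the qubit model of Ref. [5]. It prepares the register and then, $N$ times, applies $\Lambda$ followed by a quantum instrument that may depend on all earlier outcomes. The instrument may use ancillas internally, but no other quantum system is kept while $\Lambda$ acts. There is no energy constraint.

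The scheme is *concatenation-free* if every instrument measures the register and prepares a fresh state. This is the class considered in Ref. [3]. It is *Gaussian* if, in addition, the inputs are pure Gaussian states and each POVM consists of the displaced copies of a pure Gaussian state (general-dyne detection).

After the register is discarded, the scheme receives $\beta$ and returns $\tilde\lambda(\beta)$. It *learns* a set $Q\subset\mathbb C^n$ if, for every $\Lambda$ and every $\beta\in Q$,

$$\Pr\bigl[|\tilde\lambda(\beta)-\lambda(\beta)|\le\epsilon\bigr]\ge1-\delta.$$

We write $Q_{n,\kappa}=\{\beta:|\beta|^2\le\kappa n\}$. Throughout, $0<\epsilon\le1/4$, $0<\delta\le1/3$, logarithms are natural, and

$$L_\delta=\log\frac1{4\delta(1-\delta)}=\Theta(\log\delta^{-1}).$$

***Schemes.—*** Fix an ensemble of $n$-mode states. In each round, draw $\rho$ from the ensemble, send it through $\Lambda$, and measure the covariant POVM $\{D(\zeta)\rho D^\dagger(\zeta)/\pi^n\}_\zeta$ [12]. Given a query $\beta$, return the average over all rounds of

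$$Z=\frac{|\chi_\rho(\beta)|^2}{m(\beta)}\,e^{\zeta^\dagger\beta-\beta^\dagger\zeta},\qquad m(\beta)=\mathbb E_\rho|\chi_\rho(\beta)|^4. \tag{4}$$

This scheme is nonadaptive and concatenation-free. When $\rho$ is the vacuum, it is Vacuum+Heterodyne. The following theorem is proved in Sec. S2 of the Supplemental Material (SM).

**Theorem 1.** *(a) If $m(\beta)\ge m_0>0$ on $Q$, the scheme learns $Q$ with $N=\lceil4.5\,m_0^{-1}\epsilon^{-2}\log(4/\delta)\rceil$.*

*(b) Let $\rho$ consist of $n$ squeezed vacua with $\cosh2r=\max\{1,2\kappa\}$, sent through a Haar-random interferometer. Then $m\ge0.3B^{-n}$ on $Q_{n,\kappa}$. Hence a Gaussian scheme learns $Q_{n,\kappa}$ with $N=\lceil15B^n\epsilon^{-2}\log(4/\delta)\rceil$.*

*(c) There is an ensemble of squeezed vacua and squeezed cat states with $m\ge c_0GB^{-n}$ on $Q_{n,\kappa}$, where $c_0>0$ is universal.*

The probes in (b) carry $\max\{0,\kappa-1/2\}$ photons per mode on average. They may be entangled across the $n$ system modes, as the model of Ref. [3] permits.

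***Lower bound.—*** Our main result is that these schemes are optimal.

**Theorem 2.** *Let $n\ge1$ and $\kappa>0$. Every entanglement-free scheme that learns $Q_{n,\kappa}$ satisfies*

$$N\ge0.01\,\epsilon^{-2}\,\frac{B^n}{G}\,L_\delta .$$

*For Gaussian schemes the same bound holds with $G$ replaced by $1$.*

Theorems 1 and 2 give Eq. (3). They also show that non-Gaussian resources are worth a factor $\Theta(G)$. For concatenation-free schemes the proof gives a better constant, and the resulting bound exceeds Eq. (1) at every parameter value where Eq. (1) applies (SM S3 D).

We derive Theorem 2 from a statement about general query sets. For a probability measure $\nu$ on $Q$, put

$$F(\nu)=\sup_\rho\int|\chi_\rho(\gamma)|^4\,d\nu(\gamma),\qquad\Phi(Q)=\inf_\nu F(\nu).$$

**Theorem 3.** *Let $Q\subset\mathbb C^n$ be compact and contain a nonzero point. The least $N$ for which an entanglement-free scheme learns $Q$ satisfies*

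$$\frac{L_\delta}{35\,\epsilon^2\,\Phi(Q)}\le N\le\left\lceil\frac{5\log(4/\delta)}{\epsilon^2\,\Phi(Q)}\right\rceil .$$

*The upper bound is achieved by a nonadaptive, concatenation-free scheme.*

This is a CV channel counterpart of the minimax formula of Ref. [6]. It shows that adaptivity, concatenation and mid-circuit measurements save at most a constant factor on any such query set.

*Proof sketch* (full proofs are in SM S3). We use the three-peak channels of Ref. [3], whose displacement law is a broad Gaussian carrying a weak fringe. As in that work, the fringe frequency $\gamma$ is random and is revealed only at the end.

The obstacle to treating concatenation is that broad Gaussian noise does not erase its input. We remove it with an exact factorization of the channel into three steps: a weak position-and-momentum measurement, a map that sees its input only through the trace and the number $\chi(\gamma)$, and a thermal filter followed by a displacement. Only the middle step depends on $\gamma$. A recursion of the kind used for Pauli channels [5] then shows that the register forgets its history geometrically. Each channel use therefore contributes $O(\epsilon^2F(\nu))$ to the relative entropy, which gives the lower bound of Theorem 3.

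For the ball, we write $|\chi_\rho(\beta)|^4=\chi_\omega(2\beta)$ for another state $\omega$. The radial Laplace transform of this function is bounded by $|u+2|^{-n}$. For real $u$ this is essentially the Gaussian-weighted estimate of Ref. [3], which builds on Ref. [13]. We use it for complex $u$ and invert the transform, which bounds the average over a single sphere. The appropriate contour is $\mathrm{Re}\,u=1/\kappa-2$. It reaches the edge of the allowed half-plane at $\kappa=1/2$, and this produces the two branches of $B$. ∎

***Effect of noise.—*** Theorem 3 of Ref. [3] states that TMSV+BM with photon loss learns $Q_{n,\kappa}$ from $8\exp(2e^{-2r_{\rm eff}}\kappa n)\,\epsilon^{-2}\log(4/\delta)$ uses. Here

$$e^{-2r_{\rm eff}}=T_be^{-2r}+1-T_b+\frac{1-T_a}{T_a},$$

where $r$ is the two-mode squeezing and $T_b,T_a$ are the transmissions before and after the channel. By Eq. (3), at fixed $\kappa$ this number of uses is exponentially smaller than $N_{EF}$ if and only if

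$$e^{-2r_{\rm eff}}<\frac{\log B}{2\kappa}.$$

For $\kappa\le1/2$ the condition is simply $r_{\rm eff}>0$, so any effective squeezing gives an exponential advantage over all lossless entanglement-free schemes. At $\kappa=1$ the threshold is about $0.72$ dB, whereas a comparison based on Eq. (1) requires about $2.63$ dB.

***Discussion.—*** Equation (3) gives the benchmark against which entanglement-assisted learning of arbitrary displacement channels should be measured. For $\kappa\le1/2$, comparison with Vacuum+Heterodyne gives the true advantage up to a constant. For $\kappa>1/2$, it overstates the advantage exponentially.

Two limitations should be noted. The constant $c_0$ in our cat-state construction is small, so we establish the gain from non-Gaussianity only as a scaling statement. Also, the lower bound uses arbitrarily strong displacement noise. Ref. [3] additionally gives a version of Eq. (1) for a fixed noise strength, and we do not determine the optimal rate under that promise.

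---

# Supplemental Material

## S1. Preliminary

Throughout, $x=\kappa n$. For a trace-class operator $X$, write $X^{(y)}=D(y)XD^\dagger(y)$. We use the standard identities

$$D^\dagger(y)D(\beta)D(y)=e^{y^\dagger\beta-\beta^\dagger y}D(\beta),\qquad\int\frac{d^{2n}y}{\pi^n}X^{(y)}=\mathrm{Tr}[X]\,\mathbb 1, \tag{S1}$$

where the integral converges weakly. Applying the second identity to $XD(-\beta)$ gives, for every state $\rho$,

$$\int\frac{d^{2n}y}{\pi^n}\,e^{y^\dagger\beta-\beta^\dagger y}\,\mathrm{Tr}[X^{(y)}\rho]=\chi_X(-\beta)\chi_\rho(\beta). \tag{S2}$$

For $c>1$, let $\tau$ be the thermal state with $\chi_\tau(\beta)=e^{-c|\beta|^2/2}$, and put $s=\sqrt{c^2-1}$. Then

$$\mathrm{Tr}\bigl[\tau^{1/2}D(-\gamma)\tau^{1/2}D(\beta)\bigr]=\exp\Bigl[-\tfrac c2(|\beta|^2+|\gamma|^2)+s\,\mathrm{Re}\,\gamma^\dagger\beta\Bigr]. \tag{S3}$$

This is the characteristic function at $(\gamma^*,\beta)$ of the TMSV state purifying $\tau$ (see Ref. [3], SM S2 A), because $D(\gamma^*)^T=D(-\gamma)$.

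If $\bar f(z)$ denotes the average of $f$ over the sphere $|\beta|^2=z$, then

$$\int\frac{d^{2n}\beta}{\pi^n}f(\beta)=\int_0^\infty\frac{z^{n-1}}{(n-1)!}\bar f(z)\,dz. \tag{S4}$$

We use Stirling's bounds in the form

$$\sqrt{2\pi n}\le n!\,(e/n)^n\le\min\bigl\{e\sqrt n,\ \sqrt{2\pi n}\,e^{1/(12n)}\bigr\}. \tag{S5}$$

## S2. Sample complexity of the schemes

### A. General probe ensembles

We prove Theorem 1(a). By Eq. (S2),

$$\mathbb E\bigl[e^{\zeta^\dagger\beta-\beta^\dagger\zeta}\,\big|\,\rho\bigr]=\lambda(\beta)|\chi_\rho(\beta)|^2.$$

Writing $m=m(\beta)\le1$, the variable in Eq. (4) therefore satisfies $\mathbb EZ=\lambda(\beta)$, $\mathbb E|Z|^2=1/m$ and $|Z|\le1/m$. Its real and imaginary parts each have variance at most $1/m$ and lie within $2/m$ of their means. Bernstein's inequality for each part, at deviation $\epsilon/\sqrt2$, gives

$$\Pr\bigl[|\tilde\lambda-\lambda|>\epsilon\bigr]\le4\exp\left(-\frac{Nm\epsilon^2}{4+4\sqrt2\,\epsilon/3}\right)\le4e^{-Nm_0\epsilon^2/4.5}.\qquad∎$$

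### B. Gaussian schemes

We prove Theorem 1(b). For $\kappa\le1/2$ the probe is the vacuum, and $m(\beta)=e^{-2|\beta|^2}\ge B^{-n}$ on the ball.

Let $\kappa>1/2$. The product of squeezed vacua has

$$|\chi(\beta)|^4=\exp\bigl[-2(e^{-2r}|\mathrm{Re}\,\beta|^2+e^{2r}|\mathrm{Im}\,\beta|^2)\bigr].$$

The interferometer makes the direction of $\beta$ uniform, so

$$m(\beta)=\mathbb E\exp\bigl[-2|\beta|^2(\cosh2r-W\sinh2r)\bigr],$$

where $(1+W)/2$ has the $\mathrm{Beta}(n/2,n/2)$ distribution. The variable $W$ is symmetric, and $\mathbb EW^2=1/(n+1)$. Since $m$ decreases with $|\beta|$, we may take $|\beta|^2=x$, that is, $2|\beta|^2=n\cosh2r$.

Write $W=\tanh v$. Then $v$ has density $C_n\cosh^{-n}v$ for a normalizing constant $C_n$, and

$$m=C_n\int\frac{dv}{\cosh^nv}\exp\left[-\frac{n\cosh2r\,\cosh(v-2r)}{\cosh v}\right].$$

Shift $v$ by $2r$ and use $\cosh(v+2r)=2\kappa\cosh v\,(1+\theta\tanh v)$, where $\theta=\tanh2r$. This gives

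$$m=(2e\kappa)^{-n}\,\mathbb E\,e^{-n\psi(\theta W)},\qquad\psi(t)=\log(1+t)+\frac1{1+t}-1.$$

As $\psi(0)=0$ and $\psi'(t)=t/(1+t)^2$, we have $\psi(t)\le t^2/2$ for $t\ge0$. Keeping only $W\ge0$, and using symmetry and Jensen's inequality,

$$\mathbb E\,e^{-n\psi(\theta W)}\ge\tfrac12\,\mathbb E\,e^{-nW^2/2}\ge\tfrac12e^{-1/2}>0.3.\qquad∎$$

### C. Squeezed cat states

We prove Theorem 1(c). If $\kappa<4$ or $n<4$, then $G\le8$ and part (b) suffices. Assume $\kappa\ge4$ and $n\ge4$.

On $|\beta|^2\le x/2$, the ensemble of part (b) for $\kappa/2$ gives $m\ge0.3\cdot2^nB^{-n}\ge0.3\,GB^{-n}$. It remains to find an ensemble for the shell $x/2\le|\beta|^2\le x$, since an equal mixture of the two then proves the claim.

*Translating the characteristic function.* Superpositions of displaced packets are used in Ref. [11] to sense a known frequency. Here they serve to place a constant fraction of the weight of $|\chi|^4$ in a thin shell.

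For a unit vector $|A\rangle$ and $d\ne0$, let $\rho_\varphi$ be the normalized state of $(\mathbb 1+e^{i\varphi}D(d))|A\rangle$, with $\varphi$ uniform. The unnormalized vector has squared norm at most $4$. Its expectation of $D(\beta)$ is a trigonometric polynomial in $\varphi$, whose $e^{-i\varphi}$ coefficient has modulus $|\chi_A(\beta-d)|$. Hence $\mathbb E_\varphi|\chi_{\rho_\varphi}(\beta)|\ge|\chi_A(\beta-d)|/4$, and Jensen's inequality gives

$$\mathbb E_\varphi|\chi_{\rho_\varphi}(\beta)|^4\ge2^{-8}|\chi_A(\beta-d)|^4. \tag{S6}$$

*The ensemble.* Let $\Delta=\max\{\kappa,\sqrt n\}$. Then $n\le\Delta^2$ and $x\le\Delta^3$, and both $\Delta$ and $n$ are at most $x/4$. Let $|A\rangle$ be the vacuum with its first mode squeezed so that

$$|\chi_A(\xi)|^4=\exp\bigl[-2(\Delta\xi_R^2+\xi_I^2/\Delta+|\xi'|^2)\bigr],\qquad\xi=(\xi_R+i\xi_I,\ \xi').$$

This is $(\pi/2)^n$ times the density of a Gaussian vector, which we also call $\xi$. The variable $\xi_R$ has variance $1/(4\Delta)$. It is independent of $V=\xi_I^2+|\xi'|^2$, which satisfies

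$$v_0:=\mathbb EV=\frac\Delta4+\frac{n-1}2,\qquad\mathrm{Var}\,V=\frac{\Delta^2}8+\frac{n-1}4\le\frac{3\Delta^2}8 .$$

By Chebyshev's inequality, the event

$$\mathcal G=\bigl\{|V-v_0|\le\Delta,\ \ -\Delta^{-1/2}\le\xi_R\le0\bigr\}$$

has probability at least $\frac58\cdot0.47>\frac14$.

Put $\ell_0=x-v_0+4\Delta$, and draw $\ell\le\ell_0$ with density $(2\Delta)^{-1}e^{-(\ell_0-\ell)/(2\Delta)}$. If $\ell\le0$, use the vacuum. Otherwise use $\rho_\varphi$ with $d=(\sqrt\ell,0,\dots,0)$, followed by a Haar-random interferometer.

The resulting $m$ is a continuous function of $z=|\beta|^2$. By Eqs. (S4) and (S6), for almost every $z$,

$$m\ge2^{-8}\,\frac{(n-1)!}{2^nz^{n-1}}\,k(z), \tag{S7}$$

where $k$ is the subprobability density of $(\sqrt\ell+\xi_R)^2+V$ on the event $\ell>0$.

*Bounding the density.* Fix $z\in[x/2,x]$ and $\xi\in\mathcal G$. Then $V\le\frac54\Delta+\frac n2\le\frac7{16}x<z$. So the equation $(\sqrt\ell+\xi_R)^2+V=z$ has the solution

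$$\ell(z)=\bigl(\sqrt{z-V}+|\xi_R|\bigr)^2,\qquad\ell'(z)\ge1.$$

Since $\sqrt{x/\Delta}\le\Delta$ and $1/\Delta\le\Delta$,

$$z-v_0-\Delta\le\ell(z)\le z-V+2\sqrt{x/\Delta}+1/\Delta\le\ell_0 .$$

In particular, $0\le\ell_0-\ell(z)\le x-z+5\Delta$. Changing variables from $\ell$ to $z$ and averaging over $\xi$, we obtain

$$k(z)\ge\frac{e^{-5/2}}{8\Delta}\,e^{-(x-z)/(2\Delta)}\ge\frac{e^{-5/2}}{8\Delta}\Bigl(\frac zx\Bigr)^{n-1}.$$

The last step uses $z/x\le e^{-(x-z)/x}$ and $(n-1)/x\ge1/(2\kappa)\ge1/(2\Delta)$. Inserting this into Eq. (S7) and applying Eq. (S5),

$$m\ge\frac{e^{-5/2}}{2^{11}}\,\frac\kappa\Delta\,\frac{n!}{(2x)^n}\ge\frac{e^{-5/2}\sqrt{2\pi}}{2^{11}}\,\frac{\kappa\sqrt n}\Delta\,B^{-n}.$$

By continuity this holds on the whole shell. Finally, $\kappa\sqrt n/\Delta=\min\{\kappa,\sqrt n\}\ge G/2$. ∎

## S3. Limits on entanglement-free schemes

We write an instrument as a family $\{\mathcal I_o\}$ of bounded completely positive maps whose sum or integral over $o$ preserves the trace. All dependence on outcomes is assumed measurable. This corresponds to the regularity convention of Ref. [3], and it includes every instrument with countably many outcomes. Any randomness used by the estimator is included in the last outcome.

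### A. Factorization of three-peak channels

Let $\tau$, $c$ and $s$ be as in Eq. (S3), and set $K_y=\tau^{1/2}D^\dagger(y)$. Then

$$K_yK_y^\dagger=\tau,\qquad\int\frac{d^{2n}y}{\pi^n}K_y^\dagger K_y=\mathbb 1. \tag{S8}$$

For $\gamma\in\mathbb C^n$ and $-1<\eta<1$, define

$$\mathcal R(X)=\mathrm{Tr}[X]\,\mathbb 1+\frac\eta{2i}\bigl(\chi_X(\gamma)D(-\gamma)-\chi_X(-\gamma)D(\gamma)\bigr),$$

$$\Lambda_{\gamma,\eta}(\rho)=\int\frac{d^{2n}y}{\pi^n}\,K_y^\dagger\,\mathcal R\bigl(K_y\rho K_y^\dagger\bigr)\,K_y. \tag{S9}$$

**Lemma S1.** *The map $\Lambda_{\gamma,\eta}$ is the random displacement channel with density*

$$p(\alpha)=\frac{e^{-|\alpha|^2/c}}{(\pi c)^n}\Bigl[1-\eta\,e^{-|\gamma|^2/c}\sin\bigl(\tfrac{2s}c\,\mathrm{Im}\,\alpha^\dagger\gamma\bigr)\Bigr].$$

*Its characteristic function satisfies $\mathrm{Im}\,\lambda(\gamma)=-\eta J_c(\gamma)/2$, where*

$$J_c(\gamma)=e^{-2(c-s)|\gamma|^2}-e^{-2(c+s)|\gamma|^2}.$$

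*For each $\gamma\neq0$, $J_c(\gamma)\to1$ as $c\to\infty$.*

*Proof.* Put $T_\gamma=\tau^{1/2}D(\gamma)\tau^{1/2}$ and

$$\mathcal M_\gamma(\rho)=\int\frac{d^{2n}y}{\pi^n}\,\mathrm{Tr}\bigl[T_\gamma^{(y)}\rho\bigr]\,T_{-\gamma}^{(y)}.$$

The integral converges in trace norm because $|\mathrm{Tr}[T_\gamma^{(y)}\rho]|\le\mathrm{Tr}[\tau^{(y)}\rho]$. By definition,

$$\Lambda_{\gamma,\eta}=\mathcal M_0+\frac\eta{2i}(\mathcal M_\gamma-\mathcal M_{-\gamma}).$$

By Eqs. (S1)–(S3), $\mathcal M_\gamma$ multiplies $\chi_\rho(\beta)$ by

$$\chi_{T_\gamma}(-\beta)\chi_{T_{-\gamma}}(\beta)=e^{-c|\beta|^2-c|\gamma|^2+2s\,\mathrm{Re}\,\gamma^\dagger\beta}=e^{-|\gamma|^2/c}\,e^{-c|\beta-s\gamma/c|^2}.$$

So $\Lambda_{\gamma,\eta}$ multiplies $\chi_\rho(\beta)$ by

$$\lambda(\beta)=e^{-c|\beta|^2}+\frac\eta{2i}e^{-|\gamma|^2/c}\Bigl(e^{-c|\beta-s\gamma/c|^2}-e^{-c|\beta+s\gamma/c|^2}\Bigr).$$

This is the Fourier transform of the stated $p$, which is nonnegative and has integral $\lambda(0)=1$. Setting $\beta=\gamma$ gives the formula for $\mathrm{Im}\,\lambda(\gamma)$. The limit follows from $c-s\to0$ and $c+s\to\infty$. ∎

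### B. Lower bound with concatenation and mid-circuit measurements

**Proposition S1.** *Let $\nu$ be a probability measure on $Q\setminus\{0\}$. Every entanglement-free scheme that learns $Q$ satisfies*

$$N\ge\frac{L_\delta}{35\,\epsilon^2F(\nu)}.$$

*For concatenation-free schemes, $35$ can be replaced by $6.2$. For Gaussian schemes, the supremum defining $F(\nu)$ can also be restricted to pure Gaussian states.*

*Proof.* We run the scheme on $\Lambda_{\gamma,\eta}$.

*Step 1: an enlarged record.* Let $o_0$ label the initial state, and let $\varrho_{o_0}$ be that state multiplied by the probability density of $o_0$. Let $\mathcal I_{o_t}$ be the instrument element applied after the $t$th use, with its dependence on earlier outcomes suppressed.

We add to the record the variable $y_t$ of Eq. (S9) for each use. We also add a variable $y_{N+1}$, obtained by measuring the discarded register with the Kraus operators $K_y/\pi^{n/2}$. Put $z_t=(o_t,y_{t+1})$ for $0\le t\le N$. For bounded $Y$ and $1\le t\le N$, define

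$$\mathcal E_t(Y)=\pi^{-n}K_{y_{t+1}}\,\mathcal I_{o_t}\bigl(K_{y_t}^\dagger YK_{y_t}\bigr)\,K_{y_{t+1}}^\dagger,$$

$$X_0=\pi^{-n}K_{y_1}\varrho_{o_0}K_{y_1}^\dagger,\qquad X_t=\mathcal E_t\bigl(\mathcal R(X_{t-1})\bigr).$$

The maps $\mathcal E_t$ and $\mathcal R$ are positive, and $\mathcal E_t$ takes values in the trace class. Hence $P_{\gamma,\eta}(z_0,\dots,z_N):=\mathrm{Tr}\,X_N$ is nonnegative. By Eqs. (S8) and (S9), integrating out all the $y_t$ gives the true density of $(o_0,\dots,o_N)$. So $P_{\gamma,\eta}$ is a probability density, and the estimate is a function of the enlarged record.

Let $w_0=\mathrm{Tr}\,X_0$ and $w_t=\mathrm{Tr}\,\mathcal E_t(\mathbb 1)$. Records with some $w_t=0$ have zero density for all $\gamma,\eta$, and we ignore them. Define density operators $\rho_t$ and $\sigma_t$ by

$$\rho_0=\frac{X_0}{w_0},\qquad\rho_t=\frac{\mathcal E_t(\mathbb 1)}{w_t},\qquad\mathrm{Tr}[\sigma_tY]=\frac{\mathrm{Tr}\,\mathcal E_t(Y)}{w_t}\qquad(t\ge1).$$

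For a fixed record, these states do not depend on $\gamma$ or $\eta$. By Eq. (S8),

$$\int dz_t\,\mathrm{Tr}\,\mathcal E_t(Y)=\mathrm{Tr}[\tau Y]. \tag{S10}$$

At $\eta=0$ the record has density $P_0=\prod_tw_t$, which is independent of $\gamma$. By Eq. (S10), $w_t$ is the conditional density of $z_t$ given the past under $P_0$.

*Step 2: the likelihood ratio.* Put

$$\mu_t=\frac{\chi_{X_t}(\gamma)}{\mathrm{Tr}\,X_t},\qquad H_t=\frac{\mu_{t-1}D(-\gamma)-\mu_{t-1}^*D(\gamma)}{2i},\qquad h_t=\mathrm{Tr}[\sigma_tH_t].$$

The operator $H_t$ is Hermitian, with $\|H_t\|\le|\mu_{t-1}|\le1$, and $\mathcal R(X_{t-1})=\mathrm{Tr}[X_{t-1}](\mathbb 1+\eta H_t)$. Therefore

$$\frac{P_{\gamma,\eta}}{P_0}=\prod_{t=1}^N(1+\eta h_t),\qquad|h_t|\le|\mu_{t-1}|\,|\chi_{\sigma_t}(\gamma)|. \tag{S11}$$

*Step 3: geometric loss of memory.* Writing $\mathbb 1+\eta H_t=(1+\eta h_t)\mathbb 1+\eta(H_t-h_t\mathbb 1)$, we get

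$$\mu_t=\chi_{\rho_t}(\gamma)+\frac{\eta\,\mathrm{Tr}\bigl[D(\gamma)\,\mathcal E_t(H_t-h_t\mathbb 1)\bigr]}{w_t(1+\eta h_t)}. \tag{S12}$$

For Hermitian $Y$, splitting into positive and negative parts gives

$$\bigl|\mathrm{Tr}[D(\gamma)\mathcal E_t(Y)]\bigr|\le w_t\,\mathrm{Tr}[\sigma_t|Y|]\le w_t\sqrt{\mathrm{Tr}[\sigma_tY^2]}.$$

With $a=|\mu_{t-1}|$, the last term of Eq. (S12) thus has modulus at most $|\eta|\sqrt{a^2-h_t^2}/(1+\eta h_t)$. The identity

$$a^2(1+\eta h)^2-(1-\eta^2a^2)(a^2-h^2)=(h+\eta a^2)^2$$

shows that this is at most $qa$, where $q=|\eta|/\sqrt{1-\eta^2}$.

Assume $|\eta|<1/\sqrt2$, so that $q<1$. Since $\mu_0=\chi_{\rho_0}(\gamma)$, induction and Eq. (S11) give

$$|h_t|\le\sum_{j=0}^{t-1}q^{t-1-j}\,|\chi_{\rho_j}(\gamma)|\,|\chi_{\sigma_t}(\gamma)|.$$

Fix the record and regard both sides as functions of $\gamma$. By the Cauchy–Schwarz inequality, each product $\chi_{\rho_j}\chi_{\sigma_t}$ has $L^2(\nu)$ norm at most $\sqrt{F(\nu)}$. The triangle inequality now yields

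$$\int h_t^2\,d\nu(\gamma)\le\frac{F(\nu)}{(1-q)^2}. \tag{S13}$$

*Step 4: relative entropy.* The function $(u-\log(1+u))/u^2=\int_0^1\frac{v\,dv}{1+uv}$ decreases in $u$. Hence, for $|u|\le|\eta|$,

$$-\log(1+u)\le-u+C_\eta u^2,\qquad C_\eta=\int_0^1\frac{v\,dv}{1-|\eta|v}.$$

The operator $H_t$ depends on the record only through $z_0,\dots,z_{t-1}$. By Eq. (S10), the conditional mean of $h_t$ under $P_0$ is $\mathrm{Tr}[\tau H_t]$, which has modulus at most $e^{-c|\gamma|^2/2}$. Equations (S11) and (S13) therefore give

$$\int D_{KL}(P_0\|P_{\gamma,\eta})\,d\nu(\gamma)\le N\left[\int e^{-c|\gamma|^2/2}d\nu(\gamma)+\frac{C_\eta\,\eta^2F(\nu)}{(1-q)^2}\right]. \tag{S14}$$

*Step 5: hypothesis testing.* Fix $\eta\in(2\epsilon,1/\sqrt2)$, and let $\Gamma_c=\{\gamma\in Q:\eta J_c(\gamma)>2\epsilon\}$. For $\gamma\in\Gamma_c$, Lemma S1 shows that the event $\mathrm{Im}\,\tilde\lambda(\gamma)<0$ has probability $p_+\ge1-\delta$ under $P_{\gamma,\eta}$ and $p_-\le\delta$ under $P_{\gamma,-\eta}$. Jensen's inequality and the Cauchy–Schwarz inequality give

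$$\exp\Bigl[-\tfrac12\sum_\pm D_{KL}(P_0\|P_{\gamma,\pm\eta})\Bigr]\le\int\sqrt{P_{\gamma,\eta}P_{\gamma,-\eta}}\le\sqrt{p_+p_-}+\sqrt{(1-p_+)(1-p_-)}\le2\sqrt{\delta(1-\delta)}.$$

So the sum of the two relative entropies is at least $L_\delta$ on $\Gamma_c$, and it is nonnegative elsewhere. By Eq. (S14),

$$\nu(\Gamma_c)\,L_\delta\le2N\left[\int e^{-c|\gamma|^2/2}d\nu(\gamma)+\frac{C_\eta\,\eta^2F(\nu)}{(1-q)^2}\right].$$

The scheme works for all channels, so we may let $c\to\infty$ with $N$ fixed. Since $\nu(\{0\})=0$, dominated convergence shows that $\nu(\Gamma_c)\to1$ and that the integral tends to zero.

Now let $\eta\downarrow2\epsilon\le1/2$. In the limit, $C_\eta\le4\log2-2$ and $q\le1/\sqrt3$. The bound follows from

$$8(4\log2-2)<6.2,\qquad6.2\,(1-1/\sqrt3)^{-2}<35.$$

*Step 6: restricted schemes.* For a concatenation-free scheme, $\mathcal I_{o_t}(X)=\mathrm{Tr}[E_{o_t}X]\,\varrho'$, where $E_{o_t}$ is a POVM element and $\varrho'$ is the next input. Then $\mathcal E_t(Y)=w_t\mathrm{Tr}[\sigma_tY]\rho_t$, so the last term of Eq. (S12) vanishes and we may take $q=0$.

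In this case $\rho_t\propto K_{y_{t+1}}\varrho'K_{y_{t+1}}^\dagger$ and $\sigma_t\propto K_{y_t}E_{o_t}K_{y_t}^\dagger$. Up to a scalar, $\tau^{1/2}$ rescales the argument of a Bargmann function, so it maps Gaussian vectors to Gaussian vectors. For a Gaussian scheme, all $\rho_j$ and $\sigma_t$ are therefore pure Gaussian states, and only such states enter Eq. (S13). ∎

*Proof of Theorem 3.* We have $|\chi_\rho|\le1=\chi_\rho(0)$. So removing an atom at $0$ from $\nu$ and renormalizing does not increase $F(\nu)$, and the point mass at $0$ has the largest possible value $F=1$. The infimum defining $\Phi(Q)$ can thus be taken over measures on $Q\setminus\{0\}$. Proposition S1 gives the lower bound.

For the upper bound, let $\mathcal C\subset C(Q)$ be the convex hull of the functions $|\chi_\rho|^4$. The probability measures on $Q$ form a weakly compact convex set, and the pairing $(\nu,m)\mapsto\int m\,d\nu$ is affine and continuous in each argument. Under these conditions Sion's minimax theorem [14] allows the infimum and supremum to be exchanged:

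$$\Phi(Q)=\inf_\nu\sup_{m\in\mathcal C}\int m\,d\nu=\sup_{m\in\mathcal C}\ \min_{\beta\in Q}m(\beta).$$

The vacuum shows that $\Phi(Q)>0$. Choose a finite ensemble with $m\ge0.9\,\Phi(Q)$ on $Q$ and apply Theorem 1(a). ∎

### C. Fourth moments on balls and spheres

**Lemma S2.** *Let $\rho$ be an $n$-mode state, and let $f=|\chi_\rho|^4$.*

*(a) The average of $f$ over $Q_{n,\kappa}$ is at most $e\sqrt n\,(2e\kappa)^{-n}$.*

*(b) For $n\ge2$, we have $\bar f(x)\le A_n\max\{1,2\kappa\}B^{-n}$, where $A_n\le2$. For $n\ge8$, $A_n\le1.17$.*

*(c) If $\rho$ is a pure Gaussian state, then $\bar f(x)\le(2e\kappa)^{-n}$.*

*Proof.* Take four copies of $\rho$, with vectors of annihilation operators $a_1,\dots,a_4$. The operator $D(\beta)\otimes D(\beta)\otimes D(-\beta)\otimes D(-\beta)$ displaces the $n$ modes $(a_1+a_2-a_3-a_4)/2$ by $2\beta$. Hence $f(\beta)=\chi_\omega(2\beta)$, where $\omega$ is the reduced state of those modes.

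Let $\hat n$ be the total photon number. For $\mathrm{Re}\,u>0$,

$$\int\frac{d^{2n}\beta}{\pi^n}e^{-u|\beta|^2}D(2\beta)=\frac1{(u+2)^n}\left(\frac{u-2}{u+2}\right)^{\hat n}.$$

Indeed, both sides are bounded operators with expectation $(u+2)^{-n}e^{-4|\alpha|^2/(u+2)}$ in every coherent state $|\alpha\rangle$, and these expectations determine a bounded operator.

Put $g(z)=z^{n-1}\bar f(z)/(n-1)!$. Since $|u-2|<|u+2|$, Eq. (S4) gives

$$\left|\int_0^\infty e^{-uz}g(z)\,dz\right|\le|u+2|^{-n}\qquad(\mathrm{Re}\,u>0). \tag{S15}$$

(a) Letting $u\downarrow0$ gives $\int_0^\infty g\le2^{-n}$, which is the fourth-power case of Lieb's inequality [15]. The ball has volume $\pi^nx^n/n!$, so the average of $f$ is at most $n!/(2x)^n$. Now apply Eq. (S5).

(b) Fix $u_0>0$. For $n\ge2$, the function $e^{-u_0z}g(z)$, extended by zero to $z<0$, is continuous and integrable. By Eq. (S15), its Fourier transform is also integrable. Fourier inversion at $z=x$ gives

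$$g(x)\le\frac{e^{u_0x}}{2\pi}\int_{\mathbb R}\frac{dt}{((u_0+2)^2+t^2)^{n/2}}=\frac{e^{u_0x}\,I_n}{(u_0+2)^{n-1}},\qquad I_n=\frac{\Gamma(\frac{n-1}2)}{2\sqrt\pi\,\Gamma(\frac n2)}.$$

By continuity the inequality also holds at $u_0=0$. Put $A_n=n!\,(e/n)^nI_n$.

- For $\kappa\le1/2$, the choice $u_0=1/\kappa-2$ gives $\bar f(x)\le A_ne^{-2\kappa n}$.
- For $\kappa\ge1/2$, the choice $u_0=0$ gives $\bar f(x)\le A_n\,2\kappa\,(2e\kappa)^{-n}$.

We have $A_2=e^2/4<2$. For $n\ge3$, log-convexity of $\Gamma$ gives $I_n\le[2\pi(n-2)]^{-1/2}$. By Eq. (S5), $A_n\le e^{1/(12n)}\sqrt{n/(n-2)}$. This is below $2$ for $n\ge3$ and below $1.17$ for $n\ge8$.

(c) Here $f(\beta)=e^{-2|M\beta|^2}$ for a real-linear map $M$ of $\mathbb R^{2n}$ with determinant one. Let $v$ be a uniformly random unit vector. Computing the volume of $\{|M\beta|\le1\}$ in polar coordinates shows that $\mathbb E|Mv|^{-2n}=1$. Since $e^{-t}\le(n/(et))^n$ for all $t>0$,

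$$\bar f(x)\le\Bigl(\frac n{2ex}\Bigr)^n\,\mathbb E|Mv|^{-2n}=(2e\kappa)^{-n}.\qquad∎$$

### D. Proof of Theorem 2

We claim that $\Phi(Q_{n,\kappa})\le e\,GB^{-n}$. There are three cases.

1. If $n\ge2$ and $2\kappa\le\sqrt n$, then $G=\max\{1,2\kappa\}$. Take $\nu$ uniform on the sphere $|\gamma|^2=x$ and use Lemma S2(b).
2. If $2\kappa>\sqrt n$, then $G=\sqrt n$ and $B=2e\kappa$. Take $\nu$ uniform on the ball and use Lemma S2(a).
3. If $n=1$ and $\kappa\le1/2$, then $\Phi\le1\le eB^{-1}$.

Since $35e<100$, Theorem 3 gives the first assertion.

For Gaussian schemes only $\kappa>1/2$ needs an argument, because $G=1$ otherwise. Proposition S1 with the uniform measure on the sphere, together with Lemma S2(c), gives $N\ge B^nL_\delta/(6.2\,\epsilon^2)$. ∎

*Comparison with Eq. (1).* In the setting of Ref. [3] the scheme is concatenation-free, $n\ge8$ and $\delta=1/3$. Proposition S1 then gives

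$$N\ge\frac{0.0189}{\epsilon^2\,\Phi(Q_{n,\kappa})}.$$

For $\kappa\le1/2$, Lemma S2(b) turns this into $N\ge0.016\,\epsilon^{-2}e^{2\kappa n}$, which exceeds Eq. (1). For $\kappa\ge1/2$, we have $2e\kappa\ge1.36\,(1+1.98\kappa)$ and $1.36^n\ge e\sqrt n$. Lemma S2(a) then gives $1/\Phi\ge(1+1.98\kappa)^n$, so the bound exceeds Eq. (1) in this range as well.
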